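# Bounding Calibration Error under Covariate Shift via a Perturbed Source-Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Bastani, Weimer, and Lee (2020) bound the calibration error of a forecaster under covariate shift by a weighted error on the source distribution plus the excess error of a source-discriminator. Their proof passes through the estimation error of the importance weights. We give a simpler proof that avoids this quantity: we perturb the discriminator using the forecaster's loss, compare the result with the optimal discriminator, and expand one square. The argument proves the full theorem and bypasses an incorrect inequality in the original derivation. For importance weights bounded by $U$, it also lowers the constant from $(1+U)^4$ to $2(1+U)^3$, which is asymptotically optimal.

## 1 Introduction

A forecaster is often calibrated on one population and deployed on another. If the two populations have different covariate distributions, its probabilities may no longer be accurate, and without new labels this cannot be checked directly.

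Park et al. (2020, Theorem 1) address this problem with a *source-discriminator*, a model that guesses which population an example came from. They show that the calibration error on the target is at most a reweighted classification error on the source, plus a multiple of the amount by which the discriminator falls short of optimal. Their proof has two stages. The first bounds the target error in terms of the squared error of the estimated importance weights, using a change of measure, the Cauchy–Schwarz inequality, and the AM–GM inequality. The second converts weight error into discriminator error, using Bayes' rule, a second change of measure, and an excess-risk identity.

We replace both stages with one observation. If the reweighted source error underestimates the target error, then the forecaster's loss reveals where the discriminator is wrong, so it can be used to improve the discriminator. No improvement can go past the optimal discriminator, and this limits the underestimate.

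This paper gives (i) a proof of the theorem based on this observation (Sections 4.2 and 4.3), and (ii) a two-point example showing that the resulting constant is asymptotically optimal and that one step of the original proof fails (Appendix A). The proof does not depend on the appendix.

## 2 Related Work

**Calibration.** That the mean-squared classification error dominates the calibration error goes back to Murphy (1972). Our main device is also known. When the residual of a predictor correlates with a test function, a step along that function reduces its loss. This is the progress argument behind multicalibration and multiaccuracy (Hébert-Johnson et al., 2018; Kim et al., 2019), and Błasiok et al. (2023, Section 3) use it to bound smooth calibration error. We apply the device to the discriminator, and choose the step so that its first-order term is exactly the bias of the reweighted error.

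**Domain adaptation.** Importance weighting for covariate shift is studied by Shimodaira (2000), and Bickel et al. (2007) obtain the weights from a discriminator. Menon and Ong (2016) express the excess loss of a discriminator as a Bregman divergence between the true and estimated weights. Gopalan et al. (2021) and Kim et al. (2022) connect multicalibration to importance weights and propensity scores.

The closest work is Park et al. (2020), to whom the setting and the theorem are due. We know of no other proof of their theorem. Related later bounds follow the same route: Wang et al. (2020) apply Cauchy–Schwarz and AM–GM and then convert weight error with the same fourth-power constant, and Gong et al. (2021) use the same two inequalities.

## 3 Problem Formulation

We follow the notation of Park et al. (2020). All functions are measurable, and $\|\cdot\|$ is the Euclidean norm.

**Calibrated prediction.** Let $p$ (the source) and $q$ (the target) be distributions on $\mathcal X\times\{1,\dots,K\}$. Write $p(x)$ and $q(x)$ for their covariate densities with respect to a common measure, and $\mathbf y$ for the one-hot vector of the label $y$. A *forecaster* $\hat f$ assigns to each $x$ a probability vector in $\mathbb R^K$. Its *calibration error* on the target is $\mathbb E_q[\|\hat f(x)-c(x)\|^2]$, where $c(x)=\mathbb E_q[\mathbf y\mid \hat f(x)]$. Since $\hat f(x)-c(x)=\mathbb E_q[\hat f(x)-\mathbf y\mid\hat f(x)]$, Jensen's inequality gives

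$$
\mathbb E_q\big[\|\hat f(x)-c(x)\|^2\big]\le \mathbb E_q\big[\|\hat f(x)-\mathbf y\|^2\big]. \tag{1}
$$

**Source-discriminators.** Toss a fair coin $s\in\{0,1\}$, and draw $x$ from $p$ when $s=1$ and from $q$ when $s=0$. The law $r$ of $(x,s)$ is thus given by

$$
2\,\mathbb E_r[\varphi(x,s)]=\mathbb E_p[\varphi(x,1)]+\mathbb E_q[\varphi(x,0)] \tag{2}
$$

for bounded $\varphi$. A *source-discriminator* is a function $\hat g:\mathcal X\to[0,1]$, and its error is $\mathbb E_r[(\hat g(x)-s)^2]$. The optimal one is the conditional mean $g(x)=\mathbb E_r[s\mid x]$. It is optimal even among all real-valued functions of $x$, because $\mathbb E_r[(t-s)^2\mid x]=t^2-2t\,g(x)+g(x)$ is smallest at $t=g(x)$.

## 4 Upper Bound on the Target Calibration Error

We fix a forecaster $\hat f$ and a discriminator $\hat g$. After listing the hypotheses (Section 4.1), we carry out the perturbation (Section 4.2) and read off the theorem (Section 4.3). We omit the argument $x$ where convenient.

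### 4.1 Assumptions

The hypotheses are those of Park et al. (2020): *covariate shift*, meaning $p(y\mid x)=q(y\mid x)$, together with

$$
q(x)\le U\,p(x)\qquad\text{and}\qquad \frac1{1+U}\le \hat g(x)\le 1\qquad\text{for all }x. \tag{3}
$$

The first condition says that the source support contains the target support and that the importance weights are at most $U$. Integrating it gives $U\ge1$.

Under covariate shift, the conditional loss

$$
L(x)=\mathbb E\big[\|\hat f(x)-\mathbf y\|^2\;\big|\;x\big]
$$

is the same function for $p$ and for $q$. It takes values in $[0,2]$, since $\|\hat f(x)-\mathbf y\|^2=\|\hat f(x)\|^2-2\hat f(x)_y+1\le2$.

### 4.2 Perturbing the Source-Discriminator

Let $\lambda\ge 2(1+U)^3$, and set

$$
h=\hat g-\frac{L}{\lambda\hat g}.
$$

The error of $h$ is at least that of $g$. Expanding the square, and then applying (2) to the cross term, we get

$$
\begin{aligned}
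\lambda\,\mathbb E_r[(g-s)^2]
&\le\lambda\,\mathbb E_r[(h-s)^2]\\
&=\lambda\,\mathbb E_r[(\hat g-s)^2]+2\,\mathbb E_r\Big[L\Big(\frac s{\hat g}-1\Big)\Big]+\mathbb E_r\Big[\frac{L^2}{\lambda\hat g^2}\Big]\\
&=\lambda\,\mathbb E_r[(\hat g-s)^2]+\mathbb E_p\Big[L\Big(\frac1{\hat g}-1\Big)\Big]-\mathbb E_q[L]+\mathbb E_r\Big[\frac{L^2}{\lambda\hat g^2}\Big].
\end{aligned}\tag{4}
$$

For the last term, we have $L\le2$, while (3) gives $1/\hat g\le1+U$ and $2r(x)=p(x)+q(x)\le(1+U)p(x)$. Hence

$$
\mathbb E_r\Big[\frac{L^2}{\lambda\hat g^2}\Big]\le\frac{(1+U)^3}{\lambda}\,\mathbb E_p[L]\le\frac12\,\mathbb E_p[L]. \tag{5}
$$

### 4.3 Main Result

Substituting (5) into (4) and rearranging gives

$$
\mathbb E_q[L]\le \mathbb E_p\Big[L\Big(\frac1{\hat g}-\frac12\Big)\Big]+\lambda\,\mathbb E_r[(\hat g-s)^2]-\lambda\,\mathbb E_r[(g-s)^2]. \tag{6}
$$

By (1), the left side is at least the calibration error. The choice $\lambda=(1+U)^4$ is allowed because $U\ge1$. This completes the proof of the following result.

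**Theorem 1** (Park et al., 2020, for $\lambda=(1+U)^4$). *Assume covariate shift and $q(x)\le U p(x)$ for all $x$. Then every forecaster $\hat f$ and every source-discriminator $\hat g:\mathcal X\to[\frac1{1+U},1]$ satisfy*

$$
\begin{aligned}
\mathbb E_q\big[\|\hat f(x)-c(x)\|^2\big]\le{}&\mathbb E_p\Big[\|\hat f(x)-\mathbf y\|^2\Big(\frac1{\hat g(x)}-\frac12\Big)\Big]\\
&+\lambda\,\mathbb E_r\big[(\hat g(x)-s)^2\big]-\lambda\,\mathbb E_r\big[(g(x)-s)^2\big]
\end{aligned}\tag{7}
$$

*with $\lambda=(1+U)^4$, and indeed with any $\lambda\ge2(1+U)^3$.*

Each part of (7) has a meaning in the perturbation. The step size is $1/\lambda$. The cross term supplies the usual estimated weight $1/\hat g-1$, and the additional $1/2$ pays for the square of the step. The true weight $q/p$, its expression in terms of $g$, and its estimation error play no part in the calculation.

By (6), the right side of (7) also bounds the whole mean-squared classification error on the target. That is the objective, combining calibration and sharpness, that Park et al. set out to minimize.

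## 5 Conclusion

The calibration bound of Park et al. follows from comparing the optimal source-discriminator with a single competitor. This comparison replaces both stages of the original argument, requires no additional hypothesis, and yields the correct cubic dependence on $U$.

## A Additional Results

### A.1 Tightness of the Constant

Fix $U>1$. Let $\mathcal X=\{a,b\}$ and $K=2$, let the label always be $1$, and take

| $x$ | $p(x)$ | $q(x)$ | $\hat f(x)$ | $\hat g(x)$ | $L(x)$ | $g(x)$ |
|---|---|---|---|---|---|---|
| $a$ | $1/U$ | $1$ | $(0,1)$ | $1/U$ | $2$ | $1/(1+U)$ |
| $b$ | $1-1/U$ | $0$ | $(1,0)$ | $1$ | $0$ | $1$ |

The assumptions hold. The calibration error is $2$, and the weighted source error in (7) is $2-1/U$. The excess error of the discriminator is

$$
r(a)\big(\hat g(a)-g(a)\big)^2=\frac{1+U}{2U}\cdot\frac1{U^2(1+U)^2}=\frac1{2U^3(1+U)}.
$$

Thus (7) requires $\lambda\ge2U^2(1+U)$. The constant $2(1+U)^3$ exceeds this by the factor $(1+1/U)^2$, which tends to $1$ as $U\to\infty$.

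### A.2 A Step in the Original Proof

With $w=q/p$ and $\hat w=1/\hat g-1$, inequality (5) of Park et al. (2020) states that

$$
\mathbb E_p[L\,(w-\hat w)]\le\tfrac12\big(\mathbb E_p[L]+\mathbb E_p[(w-\hat w)^2]\big).
$$

Its derivation uses $\|\hat f(x)-\mathbf y\|^2\le1$, but this loss can equal $2$. In the example above, $w-\hat w$ is $1$ at $a$ and $0$ at $b$. The left side is then $2/U$ and the right side is $3/(2U)$, so the inequality fails. Section 4 shows that their theorem is nevertheless correct.

### A.3 The Support Condition

Park et al. assume support containment in their introduction, but their displayed hypothesis $q(x)/p(x)\le U$ concerns only points with $p(x)>0$. For completeness, suppose that $q$ may put mass on $Z=\{x:p(x)=0\}$, and let $\lambda=(1+U)^4$.

If $U\ge1$, then (7) still holds. On $Z$, define $L$ using $q(y\mid x)$ and set $h=0$. Outside $Z$, the expansion in (4) and the estimate (5) apply unchanged, and give

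$$
\lambda\,\mathbb E_r\big[\big((h-s)^2-(\hat g-s)^2\big)\mathbf 1_{Z^c}\big]\le\mathbb E_p\Big[L\Big(\frac1{\hat g}-\frac12\Big)\Big]-\mathbb E_q[L\mathbf 1_{Z^c}].
$$

On $Z$ we have $s=0$ almost surely, and $\lambda\hat g^2/2\ge(1+U)^2/2\ge2\ge L$. Therefore

$$
\lambda\,\mathbb E_r\big[\big((h-s)^2-(\hat g-s)^2\big)\mathbf 1_{Z}\big]=-\frac\lambda2\,\mathbb E_q[\hat g^2\mathbf 1_Z]\le-\mathbb E_q[L\mathbf 1_Z].
$$

Adding the two displays and using the optimality of $g$ gives (6), and hence (7).

If $U<1$, which is possible only without support containment, then (7) can fail. Keep $q$, $\hat f$, and the labels from Appendix A.1, and take $p(b)=1$, $\hat g(a)=1/(1+U)$, and $\hat g(b)=1$. The left side of (7) is $2$, while the right side is $(1+U)^2/2<2$.
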